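# Revealed Belief in Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief hierarchy determines which strategies an agent might choose in each finite game. This paper characterises the patterns of choice that arise in this way, when rationality means maximising expected payoff and a hierarchy may be probabilistic and contain irrational agents at any position. Five axioms, none of which mentions beliefs, hold exactly when the choices are generated by a closed set of hierarchies. A sixth yields a single, unique hierarchy. In games without payoff uncertainty, one further axiom selects the (possibly infinite) RBR graphs of Shi and Naumov, with mixed dominance in place of their pure dominance. A different further axiom selects the Mertens–Zamir types and interim correlated rationalisability.

## 1 Introduction

Epistemic game theory usually starts from beliefs and derives choices. Rationality and common belief in rationality (RCBR), for instance, lead to the correlated version of rationalisability (Bernheim 1984; Pearce 1984). Shi and Naumov (2025) extend this reasoning to irregular patterns of ***rationality and beliefs in rationality (RBR)***. In their RBR graphs, each agent, real or imagined, may regard any group of opponents as irrational and hence capable of anything. They prove that two nodes prescribe the same strategies in all games if and only if they carry the same belief hierarchy.

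Their theorem allows a hierarchy to be identified with the function that assigns a set of strategies to each game. Call any such function a ***behaviour***. We ask the converse question: *which behaviours come from belief hierarchies?* Beliefs are not observed, so the answer says what the hypothesis of higher-order beliefs actually rules out. Savage (1954) answered the corresponding question for a single belief about nature. Here an infinite hierarchy must be recovered from the choices of one agent, and the opponents whom she imagines cannot be observed at all.

Three lines of research are related. The first starts with hierarchies and distinguishes them by games. Besides the theorem of Shi and Naumov, it includes the results of Dekel, Fudenberg, and Morris (2006, 2007) for the types of Mertens and Zamir (1985), and of Bergemann, Morris, and Takahashi (2017) for interdependent preferences. Gossner and Veiel (2026) describe the sequences of rationalisable sets that types can generate in one fixed game.

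The second line builds hierarchies of preferences in the style of Savage (Epstein and Wang 1996; Di Tillio 2008). There, each agent is given preferences over acts that depend on the other agents' preferences, so the hierarchy is part of the primitives.

The third line axiomatises particular solution concepts. These include Nash equilibrium (Peleg and Tijs 1996; Brandl and Brandt 2024), logit equilibrium (Sandomirskiy et al. 2026), and correlated equilibrium (Brandl 2026). Brandl and Brandt (2026) obtain two-player rationalisability as the largest concept satisfying two conditions. To our knowledge, no earlier result derives the *existence* of a belief hierarchy from axioms on one agent's choices across games.

**Contribution and Outline** Section 2 illustrates the problem, and Section 3 defines hierarchies and states the axioms. Section 4 gives the representation theorems: first for finite families of games, then for closed sets of hierarchies, and then for a single hierarchy. Section 5 characterises RBR graphs and Mertens–Zamir types within this class. Throughout, we use the standard expected-payoff notion of rationality, which Shi and Naumov simplify to pure dominance. The main text explains the ideas, and the appendix contains complete proofs.

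## 2 Beliefs and Side Bets

Suppose that agents $b$ and $c$ each choose between a good action, worth $1$, and a bad action, worth $0$. Agent $a$ is offered a ticket at a price in $[0,1]$. One ticket pays $1$ if $b$ takes the good action, another if $c$ does, and a third if both do.

Rational opponents take the good action, while irrational ones might not. Thus, the lowest price at which a rational agent $a$ *might* refuse a ticket equals her probability that the opponents concerned are all rational. Table 1 lists these prices for five behaviours.

| | Behaviour of agent $a$ | $b$ | $c$ | both |
|---|---|---|---|---|
| (1) | RCBR | 1 | 1 | 1 |
| (2) | believes that only $b$ is rational | 1 | 0 | 0 |
| (3) | believes that exactly one is rational, each with probability 1/2 | 1/2 | 1/2 | 0 |
| (4) | union of (2) and its mirror image | 0 | 0 | 0 |
| (5) | intersection of (2) and its mirror image | 1 | 1 | 0 |

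*Table 1: The lowest price at which each ticket might be refused.*

Lines (1) and (2) are described by RBR graphs. Line (3) needs probabilities.

Line (4) is the prediction of an analyst who knows that $a$ trusts exactly one opponent, but does not know which. It is described by a *set* of hierarchies. At a low price, this agent might refuse either of the first two tickets, but she never refuses both when they are offered together.

Line (5) has no explanation, because an agent who is sure of each opponent is sure of both. Yet every strategy it allows is allowed by an RBR graph. The defect appears when games are compared, so our axioms relate the choices made in different games.

## 3 Terminologies and Axioms

Fix a finite set $\mathcal A$ of at least two agents and a nonempty finite set $\Omega$ of states of nature. The case $|\Omega|=1$ means that there is no payoff uncertainty. By $D(X)$ we denote the Borel probability distributions on $X$, with the weak topology.

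**Definition 1.** A ***game*** $G=(\Delta,u)$ consists of a nonempty finite strategy set $\Delta_b$ and a payoff function $u_b:\Omega\times\prod_c\Delta_c\to\mathbb R$ for each agent $b$.

A *conjecture* of agent $b$ is an element of $D(\Omega\times\Delta_{-b})$. A strategy is *dominated* if some mixture of her strategies pays strictly more at every $(\omega,s_{-b})$. A strategy is undominated if and only if it is a best response to some conjecture (Pearce 1984, Lemma 3).

**Definition 2.** Let $T_b^0$ be a singleton and let
$$T_b^{k+1}:=\{\bot_b\}\sqcup D(\Omega\times T^k_{-b}).$$
The space $T_b$ of ***hierarchies*** of agent $b$ is the projective limit of these spaces under truncation.

The symbol $\bot_b$ stands for an irrational agent. The space $T_b$ is compact and metrisable, and $\bot_b$ is an isolated point. As in Brandenburger and Dekel (1993), the Kolmogorov extension theorem identifies $T_b$ with $\{\bot_b\}\sqcup D(\Omega\times T_{-b})$. Three kinds of hierarchy will be used.

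- The ***elementary*** hierarchies form the smallest family that contains each $\bot_b$ and each finitely supported belief about states and elementary hierarchies. They are described by finite acyclic graphs with probabilities.
- The ***Harsanyi types*** are obtained by omitting $\bot$ from Definition 2. They form the universal type space of Mertens and Zamir (1985).
- The ***RBR hierarchies*** are defined when $|\Omega|=1$. A nonempty sequence of agents is *alternating* if consecutive agents differ. Let $\Psi$ be a prefix-closed set of alternating sequences that start with $b$. If $\Psi=\varnothing$, let $t(\Psi):=\bot_b$. Otherwise, $t(\Psi)$ is certain of the profile $(t(\Psi_c))_{c\ne b}$, where $\Psi_c$ consists of the sequences $\sigma$ starting with $c$ such that $b\sigma\in\Psi$. This recursion defines every truncation of $t(\Psi)$.

The nonempty sets $\Psi$ are exactly the sets of label sequences of paths from a node of a finite or infinite RBR graph.

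Let $p$ be a distribution on pairs $(\omega,S)$, where $S=(S_c)_{c\neq b}$ is a profile of nonempty strategy sets. The ***rational response*** $\Re_b(p)$ is the set of best responses to conjectures of the form
$$\sum_{\omega,S}p(\omega,S)\;\delta_\omega\otimes\kappa(\omega,S),\qquad \kappa(\omega,S)\in D\Big(\prod_{c\ne b}S_c\Big).\tag{1}$$
This is the best-reply operator underlying interim correlated rationalisability, in the form used by Gossner and Veiel (2026).

**Definition 3.** For $t\in T_b$, let $S^0_t(G):=\Delta_b$. If $t=\bot_b$, let $S^{k+1}_t(G):=\Delta_b$. Otherwise, let $S^{k+1}_t(G):=\Re_b(p)$, where $p$ is the law of $(\omega,(S^k_{\tau_c}(G))_{c\ne b})$ when $(\omega,\tau)$ has law $t$. For $K\subseteq T_b$, let
$$S_t(G):=\bigcap_kS^k_t(G),\qquad S_K(G):=\bigcup_{t\in K}S_t(G).$$

Each set $\{p\mid s\in\Re_b(p)\}$ is closed, so $S^k_t(G)$ is Borel in $t$ by induction. The sets $S_t^k(G)$ are nonempty and decrease in $k$. Hence they stabilise for each $t$.

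For a Harsanyi type, $S_t$ is interim correlated rationalisability. For an RBR hierarchy, it is the doxastic rationalisability of Shi and Naumov with mixed dominance in place of pure dominance.

From now on, we fix one agent $a$.

**Definition 4.** A ***behaviour*** $\varphi$ assigns to each game $G=(\Delta,u)$ a nonempty set $\varphi(G)\subseteq\Delta_a$.

The axioms use three ways of building games.

**Definition 5.** A game $G'=(\Delta',u')$ ***expands*** $G$ through injections $e_b:\Delta_b\to\Delta_b'$ if:

1. there is $M>0$ such that $u'_b(\omega,e(s))=Mu_b(\omega,s)$ for all $b,\omega,s$;
2. for each $b$ and each $s'_b\in\Delta'_b$, some mixture of the strategies in $e_b(\Delta_b)$ pays at least as much as $s'_b$ at every $(\omega,e(s_{-b}))$.

In words, strategies are renamed, the unit of payoff is changed, and strategies are added that offer no improvement against the old ones.

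**Definition 6.** A ***side game*** $W$ for $G$ gives each agent $b$ a nonempty finite set $X_b$ of options and a payoff $w_b(\omega,s_{-b},x)$, where $x\in\prod_cX_c$. The game $G\oplus W$ has strategy sets $\Delta_b\times X_b$ and payoffs $u_b+w_b$. The side game is ***free*** if, for each $b$ and each fixed $(\omega,s_{-b})$, no option of $b$ is dominated in the payoff table $x\mapsto w_b(\omega,s_{-b},x)$.

A side game can reward an agent for predicting the others, but it does not change what her main strategy earns her. The *product* $G\times H$ is the special case where the side game is another game $H$, played in the same state.

**Definition 7.** For $k\ge1$, in the ***relay*** $G^{[k]}$ each agent $b$ chooses $(s_b^0,\dots,s_b^k)\in\Delta_b^{k+1}$ and receives $\sum_{j=1}^ku_b(\omega,s_b^j,s_{-b}^{j-1})$. By $\varphi^k(G)$ we denote the set of last coordinates of the members of $\varphi(G^{[k]})$.

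A relay replaces the circular dependence in $G$ by a chain of $k$ steps. Similar chains appear in the mechanisms of Abreu and Matsushima (1992) and the ring games of Kneeland (2015).

The five basic axioms are as follows.

- **A1 (Expansion).** If $G'$ expands $G$ through $e$, then $e_a(\varphi(G))\subseteq\varphi(G')$.
- **A2 (Side games).** The projection of $\varphi(G\oplus W)$ to $\Delta_a$ is $\varphi(G)$.
- **A3 (Free options).** If $W$ is free, then $\varphi(G\oplus W)=\varphi(G)\times X_a$.
- **A4 (Closedness).** If games $G_n$ on fixed strategy sets converge in payoffs to $G$, and $s\in\varphi(G_n)$ for all $n$, then $s\in\varphi(G)$.
- **A5 (Relay).** If $s\in\varphi^k(G)$ for every $k\geq 1$, then $s\in\varphi(G)$.

Axiom A2 says that asking side questions does not disturb the main choice. Axiom A3 says that no side option is excluded when dominance gives nobody a reason to exclude one. Axiom A5 says that a rejected strategy is already rejected at the end of some finite chain. None of the axioms requires agent $a$ to be rational.

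## 4 Representation of Behaviours

The first theorem concerns finitely many games at a time. It does not need A5.

**Theorem 1.** *Let $\varphi$ satisfy A4. Then $\varphi$ satisfies A1–A3 if and only if, for every finite family of games, there is a nonempty finite set $K$ of elementary hierarchies such that $\varphi=S_K$ on that family.*

For example, if a behaviour satisfying A1–A4 allows a dominated strategy in one game, then it allows every strategy in every game. Indeed, any set $K$ that explains the first game contains $\bot_a$.

The difficulty in the proof is that no beliefs are given, and the ones we construct must allow *only* strategies in $\varphi(G)$. We first add a side game in which every strategy is labelled by a set of the form $S_t(G)$, and each agent is paid for predicting the labels of the others. Strategies that contradict their own predictions receive the label of an irrational agent. By A2, each strategy in $\varphi(G)$ acquires a label that contains it. Two further side games show that the whole label lies in $\varphi(G)$. See Appendix B.

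With A5, the explanations of different finite families can be joined into one.

**Theorem 2.** *A behaviour $\varphi$ satisfies A1–A5 if and only if $\varphi=S_K$ for some nonempty closed set $K\subseteq T_a$.*

Thus, A1–A5 describe exactly the predictions of closed conditions on rationality and on beliefs of all orders about nature and rationality. RCBR is one such condition. Another is that agent $a$ is rational and gives probability at least $0.9$ to the rationality of agent $b$.

**Proposition 1.** *For three agents and $|\Omega|=1$, none of A1–A5 follows from the other four.*

Line (4) of Table 1 suggests how to tell one hierarchy from a set of them. The next axiom is a set-valued form of the bracketing axiom of Sandomirskiy et al. (2026).

- **A6 (Bracketing).** $\varphi(G)\times\varphi(H)\subseteq\varphi(G\times H)$.

**Theorem 3.** *A behaviour $\varphi$ satisfies A1–A6 if and only if $\varphi=S_t$ for some hierarchy $t\in T_a$. This hierarchy is unique.*

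Hence $t\mapsto S_t$ is a bijection between hierarchies and the behaviours that satisfy A1–A6. Theorems 2 and 3 are proved in Appendix C, and Proposition 1 in Appendix E.

## 5 RBR Graphs and Harsanyi Types

In line (3) of Table 1, whether agent $a$ might refuse a bet depends on the relative sizes of the gain and the loss. In lines (1) and (2) it does not. This difference turns out to characterise RBR graphs.

- **A7 (Stakes).** $\varphi(G)$ does not change when each payoff $u_b(\omega,s)$ is multiplied by a positive number that depends only on $b$ and $s_{-b}$.

**Theorem 4.** *Let $|\Omega|=1$. A behaviour $\varphi$ satisfies A1–A7 if and only if $\varphi=S_{t(\Psi)}$ for some prefix-closed set $\Psi$ of alternating sequences that start with $a$. This set is unique.*

With two agents, $\Psi$ is determined by the supremum $k\in\{0,1,\dots,\infty\}$ of the lengths of its sequences. In that case, A1–A7 characterise the family of behaviours given by $k$ rounds of elimination of dominated strategies.

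In general, $\Psi$ may need an infinite graph. On any finite family of games, however, a finite acyclic RBR graph suffices. Indeed, by induction, deleting the sequences longer than $k$ turns $S_{t(\Psi)}$ into $S^k_{t(\Psi)}$.

The classical type space is selected by a different axiom.

- **A8 (Elimination).** $\varphi(G)$ does not change when a dominated strategy of any agent is deleted.

**Theorem 5.** *A behaviour satisfies A1–A6 and A8 if and only if it is the interim correlated rationalisability correspondence of a Harsanyi type. This type is unique.*

**Corollary 1.** *Let $|\Omega|=1$. Correlated rationalisability is the smallest behaviour that satisfies A1–A4, and the only one that satisfies A1–A4 and A8.*

Both theorems use a game that measures the probability of meeting an irrational agent along a given belief sequence. Axiom A7 forces every such probability to be $0$ or $1$, and A8 forces it to be $0$. See Appendix D.

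## 6 Concluding Discussion

Shi and Naumov showed that different hierarchies of belief in rationality give different behaviours. Theorem 3 identifies the whole range of behaviours that hierarchies give. Within that range, RBR graphs and Harsanyi types are each selected by one invariance property.

The results take cardinal payoffs as given and treat the set of possible choices as observable. They do not cover the pure-dominance version of doxastic rationalisability. That version violates A1, because adding a mixture as a new pure strategy can eliminate an old strategy. Its axiomatisation is left open.

---

# Technical Appendix

## A Notations and Properties of Hierarchies

Besides Pearce's lemma and the minimax theorem, we use two standard facts about a compact metric space.

- *Skorokhod's theorem:* weakly convergent distributions are the laws of almost surely convergent random variables (Billingsley 1999).
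- *Mackey's theorem:* a countable family of Borel sets that separates points generates the Borel $\sigma$-algebra (Mackey 1957).

Distances between distributions on a finite set are Euclidean. Note that a strategy $(s_b,x_b)$ is a best response in $G\oplus W$ if and only if each component maximises the expectation of its own summand.

For $t\neq\bot_b$, call a conjecture ***$k$-consistent*** with $t$ if it is the law of $(\omega,s_{-b})$ for a random triple $(\omega,\tau,s_{-b})$ such that $(\omega,\tau)$ has law $t$ and, almost surely, $s_c\in S^k_{\tau_c}(G)$ for all $c\neq b$. Conditioning on $\omega$ and the sets $S^k_{\tau_c}(G)$ shows that these are exactly the conjectures (1), with $p$ as in Definition 3. They form a compact set, and $S^{k+1}_t(G)$ is the set of best responses to them.

**Lemma 1.** *For every $t\in T_b$ and $k\ge0$:*

1. *if $G'$ expands $G$ through $e$, then $e_b(S^k_t(G))\subseteq S^k_t(G')$;*
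2. *the projection of $S_t^k(G\oplus W)$ to $\Delta_b$ is $S_t^k(G)$;*
3. *if $W$ is free, then $S^k_t(G\oplus W)=S^k_t(G)\times X_b$;*
4. *$S^k_t(G\times H)=S^k_t(G)\times S^k_t(H)$;*
5. *the projection of $S^k_t(G^{[m]})$ to coordinate $j$ is $S_t^{\min(k,j)}(G)$.*

*Proof.* We use induction on $k$, simultaneously for all agents and hierarchies. The cases $k=0$ and $t=\bot_b$ are immediate. Assume the statements for $k$ and let $t\ne\bot_b$.

1. The maps $e$ send $k$-consistent conjectures to $k$-consistent conjectures. Against these, no new strategy does better than the best old one.

2. The marginals of the $k$-consistent conjectures in $G\oplus W$ are exactly the $k$-consistent conjectures in $G$. To lift one of the latter, complete each $s_c$ to a member of $S^k_{\tau_c}(G\oplus W)$. A best response to the marginal can then be completed by an optimal option.

3. Let $s_b$ be a best response to a $k$-consistent conjecture in $G$, and let $x_b\in X_b$. Given $(\omega,s_{-b})$, draw $x_{-b}$ from a distribution against which $x_b$ is optimal. Such a distribution exists because $W$ is free. The resulting conjecture is $k$-consistent, and $(s_b,x_b)$ is a best response to it. The other inclusion follows from item 2.

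4. One inclusion follows from item 2. For the other, take a $k$-consistent conjecture in each game and draw the two strategy profiles independently given $(\omega,\tau)$.

5. Coordinate $0$ does not enter its owner's payoff, so it is unrestricted. Let $j\ge1$. As in item 2, the marginals of the $k$-consistent conjectures on the state and coordinate $j-1$ are exactly the $\min(k,j-1)$-consistent conjectures in $G$. Coordinate $j$ ranges over the best responses to these. ∎

Because the sets stabilise, items 1–4 also hold for $S_t$. Hence **$S_K$ satisfies A1–A3 for every nonempty $K$**. Item 5 gives
$$\text{the set of last coordinates of }S_t(G^{[k]})\text{ is }S^k_t(G).\tag{2}$$

The next construction makes best responses robust to small errors. For each agent $b$, fix an opponent $b^+$. Given $G$, let $L:=\prod_c\Delta_c$ and write $l(b)$ for the $b$-coordinate of $l\in L$. For $\varepsilon\ge0$, the ***bonus game*** $G_\varepsilon$ has strategies $(y_b,l_b)\in\Delta_b\times L$ and payoffs
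$$u_b(\omega,y)+\varepsilon\cdot\mathbf 1[\,y_b=l_{b^+}(b)\,].$$
Thus, each agent announces a recommendation $l_b$, and $b$ earns a bonus for following that of $b^+$. The game $G_0$ is $G$ with a side game whose payoffs are zero.

For $y\in\Delta_b$, fix $l^y\in L$ with $l^y(b)=y$. For a conjecture $\mu$ of $b$ in $G$, let $\mu^y$ be its extension in which every opponent announces $l^y$.

**Lemma 2.** *For each $G$ and $\varepsilon>0$, there is $\eta>0$ with the following property. If $y$ is a best response to $\mu$ in $G$, then every $(y,l)$ is a best response in $G_\varepsilon$ to every conjecture within distance $\eta$ of $\mu^y$.*

*Proof.* Against $\mu^y$, the strategy $(y,l)$ beats every $(y',l')$ with $y'\ne y$ by at least $\varepsilon$. An agent's own announcement does not affect her payoff. Expected payoffs are Lipschitz in the conjecture. ∎

The proof of the next lemma adapts the coupling arguments used for Harsanyi types (see Chen et al. 2010).

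**Lemma 3.** *Let $t_n\to t$ in $T_b$, let $G_n\to G$, let $k\geq0$, and let $\varepsilon>0$. For all sufficiently large $n$:*

1. *$S^k_{t_n}(G_n)\subseteq S^k_t(G)$;*
2. *$S^k_t(G)\times L\subseteq S^k_{t_n}(G_\varepsilon)$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate, and so is the case $t=\bot_b$, because $\bot_b$ is isolated. Otherwise, we may assume that no $t_n$ is $\bot_b$. Choose random variables $(\omega_n,\tau_n)\to(\omega,\tau)$ with laws $t_n$ and $t$ that converge almost surely. By the induction hypothesis, with probability tending to one, $\omega_n=\omega$ and both inclusions hold at level $k$ for every opponent.

For item 1, suppose that $y\in S^{k+1}_{t_n}(G_n)$ for infinitely many $n$, justified by conjectures $\mu_n$. By changing the underlying random triple on an event of vanishing probability, we turn $\mu_n$ into a conjecture that is $k$-consistent with $t$ in $G$. By compactness, a limit point of these $\mu_n$ is $k$-consistent with $t$. The strategy $y$ is a best response to it, so $y\in S^{k+1}_t(G)$.

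For item 2, let $y\in S^{k+1}_t(G)$ be justified by $\mu$. A change on an event of vanishing probability turns $\mu^y$ into a conjecture that is $k$-consistent with $t_n$ in $G_\varepsilon$. Lemma 2 then applies for all large $n$.

Both statements follow because there are finitely many strategies. ∎

In particular, the set $\{t\mid s\in S_t(G)\}$ is closed.

## B Finite Families of Games and Theorem 1

### B.1 Reductions

A ***reduction*** from a game $H=(Z,h)$ to $G=(\Delta,u)$ is a family of maps $F_b:Z_b\to\Delta_b$ with the following property. Whenever $z_b$ is a best response to a conjecture $\mu$ in $H$, the strategy $F_b(z_b)$ is a best response to the image $F\mu$ in $G$.

**Lemma 4.** *If $\varphi$ satisfies A1 and A2, and $F$ is a reduction from $H$ to $G$, then $F_a(\varphi(H))\subseteq\varphi(G)$.*

*Proof.* Fix $b$ and $z_b$, and consider the two regrets
$$r(\mu):=\max_{z'}h_b(z',\mu)-h_b(z_b,\mu),\qquad r'(\mu):=\max_yu_b(y,F\mu)-u_b(F_b(z_b),F\mu).$$
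The conjectures are covered by finitely many polytopes, on each of which one strategy of $H$ is a best response. On each polytope, $r$ is affine and $r'$ is convex. At each vertex, $r=0$ implies $r'=0$. Hence there is $M>0$ such that $r'\le Mr$ at all vertices, and therefore everywhere. Choose one $M$ that works for all $b$ and $z_b$.

Let $W$ be the side game for $G$ with options $Z_b$ and payoffs $Mh_b(\omega,z)-u_b(\omega,F(z))$. Let $e_b(z_b):=(F_b(z_b),z_b)$. On the image of $e$, the payoffs of $G\oplus W$ are $Mh$. Against a conjecture $e\mu$, an arbitrary strategy $(y,z_b)$ earns at most
$$r'(\mu)+Mh_b(z_b,\mu)\;\le\; M\max_{z'}h_b(z',\mu).$$
By the minimax theorem, a single mixture of the strategies in $e_b(Z_b)$ pays at least as much as $(y,z_b)$ at every $(\omega,e(z_{-b}))$. So $G\oplus W$ expands $H$.

By A1, $e_a(\varphi(H))\subseteq\varphi(G\oplus W)$. The statement now follows from A2. ∎

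### B.2 Explaining One Choice

**Lemma 5.** *If $\varphi$ satisfies A1–A4 and $s\in\varphi(G)$, then there is an elementary $t\in T_a$ such that $s\in S_t(G)\subseteq\varphi(G)$.*

*Proof.* By A4 and the finiteness of the strategy sets, we can fix $\varepsilon>0$ such that
$$\varphi(G_\varepsilon)\subseteq\varphi(G_0).\tag{3}$$

Let $\mathcal S_b$ be the finite family of all sets $S_t(G)$ with $t\in T_b$ elementary. Then
$$\Delta_b\in\mathcal S_b,\qquad \Re_b(p)\in\mathcal S_b\ \text{ for every }p\in D(\Omega\times\mathcal S_{-b}).\tag{4}$$
The first part is witnessed by $\bot_b$. For the second, replace each set in the support of $p$ by an elementary hierarchy that generates it. This gives an elementary $t$. The iterations for these finitely many hierarchies stabilise at a common level, so $S_t(G)=\Re_b(p)$.

We use the quadratic score of Brier (1950) on a finite grid of reports, a device also used by Dekel, Fudenberg, and Morris (2006). A report $q$ earns $2q(i)-\|q\|^2$ at outcome $i$. If the outcome has law $\rho$, the expected score is $\|\rho\|^2-\|q-\rho\|^2$.

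Let $\delta>0$. The constants hidden in $O(\delta)$ below depend only on $G$, because the distributions being compared live on finite sets that do not depend on $\delta$. We add three side games in turn.

**Step 1: labels.** Let $R_c:=\{(s_c,S_c)\mid s_c\in S_c\in\mathcal S_c\}$. Choose a finite set $Q_b\subseteq D(\Omega\times R_{-b})$ such that every distribution on $\Omega\times R_{-b}$ is within $\delta$ of a member of $Q_b$.

Call $z_b=(s_b,q_b)\in\Delta_b\times Q_b$ *sound* if there is a distribution $\rho$ within $\delta$ of $q_b$ such that $s_b$ is a best response to the marginal of $\rho$ on $\Omega\times\Delta_{-b}$. For each sound $z_b$, fix one such $\rho$ and let $p[z_b]$ be its marginal on $\Omega\times\mathcal S_{-b}$. Define the *label*
$$\lambda(z_b):=\begin{cases}\Re_b(p[z_b]),&\text{if $z_b$ is sound;}\\ \Delta_b,&\text{otherwise.}\end{cases}$$
The marginal of $\rho$ on $\Omega\times\Delta_{-b}$ has the form (1) with $p=p[z_b]$. Together with (4), this gives, in both cases,
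$$s_b\in\lambda(z_b)\in\mathcal S_b.\tag{5}$$

Let $H_1:=G\oplus W_1$, where the options of $b$ are $Q_b$, and $q_b$ earns its score at the outcome $(\omega,(s_c,\lambda(z_c))_{c\ne b})$. By (5), this outcome lies in $\Omega\times R_{-b}$.

**Claim 1.** *If $z_b$ is a best response to a conjecture in $H_1$, then $z_b$ is sound, and the law of $(\omega,\lambda(z_{-b}))$ under that conjecture is within $O(\delta)$ of $p[z_b]$.*

*Proof of Claim.* Let $\rho'$ be the law of the scored outcome. Since $q_b$ is optimal, it is within $\delta$ of $\rho'$. Since $s_b$ is optimal, $\rho'$ witnesses soundness. The fixed witness $\rho$ is within $2\delta$ of $\rho'$, and the claim follows by taking marginals. ⊠

**Step 2: forecasts.** Let $*$ be a new symbol, and write $\widehat S:=(S\times L)\cup\{*\}$. A *forecast* of $b$ is a function that assigns to each $(\omega,S)\in\Omega\times\mathcal S_{-b}$ a distribution on $\prod_{c\ne b}\widehat S_c$.

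Let $z_b$ be sound and $y\in\lambda(z_b)$. Then $y$ is a best response to a conjecture $\mu$ of the form (1) with $p=p[z_b]$. Fix such a conjecture and attach the announcement $l^y$ to each opponent's strategy. This gives a forecast $\kappa[z_b,y]$ that never uses $*$ and satisfies
$$\sum_{\omega,S}p[z_b](\omega,S)\;\delta_\omega\otimes\kappa[z_b,y](\omega,S)=\mu^y.\tag{6}$$

Choose a finite set $J_b$ of forecasts that contains every $\kappa[z_b,y]$ and approximates every forecast to within $\delta$ at all arguments simultaneously. Let $X_b:=\widehat{\Delta_b}\times J_b$.

The *signal* of a pair $(z_b,x_b)$ is $(y,l)$ if all of the following hold:

- $x_b=((y,l),\kappa)$ for some $\kappa$;
- $y\in\lambda(z_b)$;
- either $z_b$ is not sound, or $\kappa=\kappa[z_b,y]$.

In all other cases the signal is $*$. For fixed $z_b$, the signal ranges over exactly $\widehat{\lambda(z_b)}$.

Let $H_2:=H_1\oplus W_2$, where the options of $b$ are $X_b$. An option with forecast $\kappa$ earns the score of the report $\kappa(\omega,\lambda(z_{-b}))$ at the opponents' profile of signals.

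**Claim 2.** *The side game $W_2$ is free.*

*Proof of Claim.* Fix $(\omega,z_{-b})$ and an option of $b$ with forecast $\kappa$. Every profile in $\prod_{c\ne b}\widehat{\lambda(z_c)}$ is the signal profile of some $x_{-b}$. So some distribution of $x_{-b}$ gives the signals the law $\kappa(\omega,\lambda(z_{-b}))$. The option is optimal against this distribution, and hence undominated. ⊠

**Step 3: replacing the symbol $*$.** Give each agent a further option $v_b\in\Delta_b\times L$. Let $F_b(z_b,x_b,v_b)$ be the signal of $(z_b,x_b)$ if this signal is not $*$, and let it be $v_b$ otherwise. Let $H_3:=H_2\oplus W_3$, where $v_b$ earns its payoff in $G_\varepsilon$ against the opponents' images under $F$.

**Claim 3.** *If $\delta$ is small enough, then $F$ is a reduction from $H_3$ to $G_\varepsilon$.*

*Proof of Claim.* Let $(z_b,x_b,v_b)$ be a best response to a conjecture $\nu$. Each of its components maximises its own summand. If the signal is $*$, then the image is $v_b$, which is a best response to $F\nu$ by the definition of $W_3$.

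Suppose that the signal is $(y,l)$. By Claim 1, $z_b$ is sound. Hence the forecast in $x_b$ is $\kappa:=\kappa[z_b,y]$.

Under $\nu$, let $p$ be the law of $(\omega,\lambda(z_{-b}))$, and let $\kappa'$ be the conditional law of the opponents' signals given this pair. Complete $\kappa'$ to a forecast on the arguments of probability zero. Since $\kappa$ is optimal in $J_b$, and $J_b$ approximates $\kappa'$,
$$\sum_{\omega,S}p(\omega,S)\,\|\kappa(\omega,S)-\kappa'(\omega,S)\|^2\le\delta^2.$$
By the Cauchy–Schwarz inequality, the same sum without squares is at most $\delta$. By Claim 1, $p$ is within $O(\delta)$ of $p[z_b]$. Thus, by (6), the joint law of the state and the opponents' signals is within $O(\delta)$ of $\mu^y$.

In particular, the probability that some opponent signals $*$ is $O(\delta)$. Therefore $F\nu$ is also within $O(\delta)$ of $\mu^y$. By Lemma 2, $(y,l)$ is a best response to $F\nu$ whenever $\delta$ is below a bound that depends only on $G$ and $\varepsilon$. ⊠

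Fix $\delta$ as in Claim 3. By A2, there is $z_a=(s,q_a)\in\varphi(H_1)$. Take any $y\in\lambda(z_a)$ and $l\in L$, and choose $x_a$ such that the signal of $(z_a,x_a)$ is $(y,l)$.

By A3 and Claim 2, $(z_a,x_a)\in\varphi(H_2)$. By A2, $(z_a,x_a,v_a)\in\varphi(H_3)$ for some $v_a$. By Lemma 4 and Claim 3, $(y,l)\in\varphi(G_\varepsilon)$. By (3) and A2, $y\in\varphi(G)$.

Hence $\lambda(z_a)\subseteq\varphi(G)$, and the lemma follows from (5). ∎

### B.3 Proof of Theorem 1

Suppose that $\varphi$ satisfies A1–A4, and let $\Pi$ be the product of the games in the family. Applying Lemma 5 to each member of $\varphi(\Pi)$ gives a finite set $K$ of elementary hierarchies with $\varphi(\Pi)=S_K(\Pi)$. By A1, the order of the factors is immaterial. Projecting to a factor $G$ gives $\varphi(G)=S_K(G)$, by A2 and Lemma 1.

Conversely, each instance of A1–A3 involves two games. On these games, $\varphi$ agrees with some $S_K$, which satisfies A1–A3. ∎

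## C Existence and Uniqueness of Hierarchies

### C.1 Proof of Theorem 2

**Lemma 6.** *Let $\varphi$ satisfy A2, A4, and A5, and let $t\in T_a$. Suppose that, for every game $H$, the hierarchy $t$ is in the closure of $\{t'\mid S_{t'}(H)\subseteq\varphi(H)\}$. Then $S_t(G)\subseteq\varphi(G)$ for every game $G$.*

*Proof.* Let $y\in S_t(G)$ and $l\in L$. Fix $k\ge1$ and $\varepsilon>0$, and let $H:=(G_\varepsilon)^{[k]}$. By the assumption and Lemma 3(2), there is $t'$ such that $S_{t'}(H)\subseteq\varphi(H)$ and $(y,l)\in S^k_{t'}(G_\varepsilon)$. By (2), $(y,l)\in\varphi^k(G_\varepsilon)$.

Let $\varepsilon\to0$ along a sequence on which the witnessing strategy of the relay is constant. By A4, $(y,l)\in\varphi^k(G_0)$. Since $k$ is arbitrary, A5 gives $(y,l)\in\varphi(G_0)$. Then $y\in\varphi(G)$ by A2. ∎

*The "only if" part.* Suppose that $\varphi$ satisfies A1–A5. Let $K$ be the set of all $t$ such that $S_t(G)\subseteq\varphi(G)$ for every $G$. It is closed by Lemma 6. It remains to show that each $s\in\varphi(G)$ belongs to $S_K(G)$.

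For each finite family $\mathcal F$ of games that contains $G$, let $C_{\mathcal F}$ be the closure of
$$\{t'\mid s\in S_{t'}(G)\text{ and }S_{t'}(H)\subseteq\varphi(H)\text{ for all }H\in\mathcal F\}.$$
These sets are nonempty by Theorem 1, and they shrink as $\mathcal F$ grows. By compactness, some $t$ belongs to all of them. Then $t\in K$ by Lemma 6, and $s\in S_t(G)$ by Lemma 3(1).

*The "if" part.* Let $K$ be nonempty and closed. We know that $S_K$ satisfies A1–A3.

For A4, suppose that $s\in S_{t_n}(G_n)$ with $t_n\in K$. A subsequence of $(t_n)$ converges to some $t\in K$. By Lemma 3(1), $s\in S^k_t(G)$ for every $k$.

For A5, the assumption and (2) give hierarchies $t_n\in K$ with $s\in S^n_{t_n}(G)$. Then $s\in S^k_{t_n}(G)$ whenever $n\ge k$. Again, any limit point $t\in K$ satisfies $s\in S^k_t(G)$ for every $k$. ∎

### C.2 Proof of Theorem 3

By induction, $S^k_t(G)$ depends only on the truncation of $t$ in $T_b^k$ and is a Borel function of it. We therefore also use this notation for $t\in T^k_b$.

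**Lemma 7.** *If $t,t'\in T^k_b$ are distinct, then $S^k_t(G)\ne S^k_{t'}(G)$ for some game $G$ with payoffs in $\mathbb Q$.*

*Proof.* The case $k=0$ is vacuous. Assume the statement for $k$. For an agent $c$, a game $G$ with payoffs in $\mathbb Q$, and a set $B\subseteq\Delta_c$, let
$$U_c(G,B):=\{\tau\in T_c^k\mid S^k_\tau(G)\cap B=\varnothing\}.$$
These Borel sets form a countable family that contains $T_c^k$ and separates points. By Mackey's theorem, they generate the Borel $\sigma$-algebra. By Lemma 1(4), the family is closed under intersection:
$$U_c(G,B)\cap U_c(G',B')=U_c\big(G\times G',(B\times\Delta'_c)\cup(\Delta_c\times B')\big).$$
Hence a distribution $t$ on $\Omega\times T^k_{-b}$ is determined by its values on the rectangles
$$U=\{\omega\}\times\prod_{c\ne b}U_c(G,B_c).$$
Here, Lemma 1(4) lets us use the same game $G$ for all $c$.

Given such a rectangle, let $E:=\{\omega\}\times\prod_{c\neq b}(\Delta_c\setminus B_c)$. The least probability of $E$ under a $k$-consistent conjecture is $t(U)$, because $E$ is unavoidable on $U$ and avoidable elsewhere.

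For $q\in\mathbb Q$, add a side game in which only $b$ has a choice. She can decline and receive $0$, or accept and receive $q-\mathbf 1_E$. By Lemma 1(2), some member of $S^{k+1}_t$ accepts if and only if $t(U)\le q$. Thus, games with payoffs in $\mathbb Q$ distinguish any two distributions in $T_b^{k+1}$.

Finally, a game in which $b$ has a dominated strategy distinguishes $\bot_b$ from all of them. ∎

Each $S_t$ satisfies A1–A5 by Theorem 2 and A6 by Lemma 1(4).

Conversely, suppose that $\varphi$ satisfies A1–A6, and write $\varphi=S_K$ with $K$ closed. For each game $G$ and each $s\in\varphi(G)$, the set $\{t\in K\mid s\in S_t(G)\}$ is closed. Consider finitely many such pairs $(G_i,s_i)$. By A6, the tuple $(s_i)_i$ belongs to $\varphi(\prod_iG_i)$. By Lemma 1(4), the corresponding closed sets have a common member. By compactness, one $t\in K$ belongs to all of these sets, and then $\varphi=S_t$.

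If $S_t=S_{t'}$, then $S^k_t=S^k_{t'}$ for all $k$ by (2). So $t=t'$ by Lemma 7. This proves Theorem 3. ∎

## D Belief Sequences and Theorems 4 and 5

For $t\in T_b$ and an alternating sequence $\sigma$ that starts with $b$, we define the probability $f_\sigma(t)$ of meeting an irrational agent along $\sigma$. Let $f_\sigma(\bot_b):=1$. For $t\ne\bot_b$, let
$$f_{(b)}(t):=0,\qquad f_{b\sigma'}(t):=\int f_{\sigma'}(\tau_c)\,dt,$$
where $c$ is the first agent of $\sigma'$.

Fix $\sigma=(b_1,\dots,b_m)$ and $\gamma>0$. In the game $C(\gamma,1)$, the strategies of an agent $b$ are $0$ and the indices $i$ with $b_i=b$. The payoffs are as follows.

- Strategy $0$ pays $0$.
- Strategy $m$ pays $-1$.
- A strategy $i$ with $1\le i<m$ pays $\gamma$ if $b_{i+1}$ plays $i+1$, and pays $-1$ otherwise.

For $\Lambda\geq1$, the game $C(\gamma,\Lambda)$ is obtained by multiplying each agent's payoffs by $\Lambda$ wherever some opponent plays a nonzero strategy.

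**Lemma 8.** *Let $t\in T_{b_1}$ and $\gamma>0$.*

1. *If $f_\sigma(t)>0$, then $1\in S_t(C(\gamma,\Lambda))$ for all sufficiently large $\Lambda$.*
2. *If $1\in S_t(C(\gamma,1))$, then $f_\sigma(t)\ge(1+\gamma)^{1-m}$.*

*Proof.* Write $f_i$ for $f_{(b_i,\dots,b_m)}$.

For item 1, let $\eta:=1/(1+\gamma\Lambda)$ and $A_m:=\{\bot_{b_m}\}$. For $i<m$, let $A_i$ consist of $\bot_{b_i}$ and the hierarchies of $b_i$ that give probability at least $\eta$ to the event $\tau_{b_{i+1}}\in A_{i+1}$. By downward induction, $f_i\le(m-i)\eta$ outside $A_i$. So $t\in A_1$ when $\Lambda$ is large.

Strategy $0$ survives for every hierarchy, because it is the best response when all opponents play $0$. We show by induction on $k$ that $i\in S^k_{t'}$ for all $i$ and all $t'\in A_i$. Only the inductive step for $t'\ne\bot_{b_i}$ needs an argument.

Let $b_{i+1}$ play $i+1$ when her hierarchy is in $A_{i+1}$, and let every opponent play $0$ in all other cases. This conjecture is $k$-consistent. Under it, strategy $i$ earns at least $\eta\gamma\Lambda-(1-\eta)=0$, and every other nonzero strategy earns a negative amount. So $i$ is a best response.

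For item 2, we show by downward induction on $i$ that $i\in S_{t'}^{m-i+1}$ implies $f_i(t')\ge(1+\gamma)^{i-m}$. This is clear for $t'=\bot_{b_i}$, which is the only possibility when $i=m$. Otherwise, strategy $i$ does at least as well as $0$ under some $(m-i)$-consistent conjecture. That conjecture gives probability at least $1/(1+\gamma)$ to strategy $i+1$. Hence $t'$ gives at least this probability to the event $i+1\in S^{m-i}_{\tau_{b_{i+1}}}$. Integrating the induction hypothesis gives the bound. ∎

**Proof of Theorem 4.** For an RBR hierarchy, the $k$-consistent conjectures are all the distributions on one product set. Rescaling payoffs as in A7 has the same effect on best responses as reweighting the conjecture, which preserves its support. By induction, each $S^k_{t(\Psi)}$ is unchanged. So $S_{t(\Psi)}$ satisfies A7, and it satisfies A1–A6 by Theorem 3.

Conversely, let $\varphi$ satisfy A1–A7, so that $\varphi=S_t$ by Theorem 3. Suppose that $f_\sigma(t)>0$. By Lemma 8(1) and A7, $1\in S_t(C(\gamma,1))$ for every $\gamma>0$. Letting $\gamma\to0$ in Lemma 8(2) gives $f_\sigma(t)=1$. Thus $t$ is *sharp*, by which we mean that every $f_\sigma(t)$ is $0$ or $1$.

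For any sharp hierarchy $t$, the set $\Psi:=\{\sigma\mid f_\sigma(t)=0\}$ is prefix-closed, because extending $\sigma$ cannot decrease $f_\sigma$. It is empty exactly when $t$ is irrational.

Suppose that $t$ is rational. Each function $f_{\sigma'}(\tau_c)$ takes values in $[0,1]$ and has integral $0$ or $1$, so it is almost surely equal to that integral. There are countably many sequences $\sigma'$. Hence, almost surely, each $\tau_c$ is sharp and its associated set is $\Psi_c$. By induction on $k$, over all sharp hierarchies at once, $t$ and $t(\Psi)$ have the same $k$-th truncation. Therefore $t=t(\Psi)$.

The set $\Psi$ is unique because $t$ is unique and $\Psi=\{\sigma\mid f_\sigma(t(\Psi))=0\}$. ∎

**Proof of Theorem 5.** Let $t$ be a Harsanyi type, and let $G'$ be obtained from $G$ by deleting a dominated strategy. We claim that
$$S^{k+1}_t(G)\subseteq S^k_t(G')\subseteq S^k_t(G).$$
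The second inclusion is Lemma 1(1), since $G$ expands $G'$. The first follows by induction on $k$: the deleted strategy is never a best response, and a Harsanyi type is rational and certain that the opponents are Harsanyi types. Hence $S_t$ satisfies A8, and it satisfies A1–A6 by Theorem 3.

Conversely, let $\varphi$ satisfy A1–A6 and A8, so that $\varphi=S_t$ for a unique $t$. In $C(\gamma,\Lambda)$, the strategies $m,m-1,\dots,1$ can be deleted in this order, each being dominated by $0$ when its turn comes. So $1\notin S_t(C(\gamma,\Lambda))$. By Lemma 8(1), $f_\sigma(t)=0$ for every $\sigma$ that starts with $a$.

A hierarchy for which every $f_\sigma$ vanishes is rational and, by countability, almost surely attributes the same property to each opponent. By induction, all of its truncations lie in the spaces built without $\bot$. So $t$ is a Harsanyi type. ∎

**Proof of Corollary 1.** When $|\Omega|=1$, each agent has exactly one Harsanyi type $t^*$, and $S_{t^*}$ is correlated rationalisability. It satisfies A1–A4 and A8 by Theorem 5.

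By induction, $S^k_{t^*}(G)\subseteq S^k_t(G)$ for every hierarchy $t$ of the same agent. By Theorem 1, every behaviour $\varphi$ satisfying A1–A4 therefore contains $S_{t^*}$.

Suppose that $\varphi$ also satisfies A8. Delete dominated strategies from $G$ until a game $G'$ without them remains. Every strategy of $G'$ is rationalisable, so
$$\varphi(G)=\varphi(G')\subseteq S_{t^*}(G')=S_{t^*}(G).\qquad∎$$

## E Independence of the Axioms

We prove Proposition 1 by giving five behaviours, with $\mathcal A=\{a,b,c\}$ and $|\Omega|=1$.

**Only A1 fails.** Let $\varphi(G)$ consist of the strategies whose regret is at most $1$ under some conjecture. In side games and relays, regrets are nonnegative and add across components. This gives A2 and A5, and it gives A3 by the construction in Lemma 1(3). Compactness gives A4. A strategy that is dominated by a constant margin of $1$ in a two-strategy choice is allowed, but it is rejected once payoffs are doubled.

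**Only A2 fails.** Let $\varphi:=S_{t(\{a,ab\})}\cap S_{t(\{a,ac\})}$. It is nonempty because both sets contain the rationalisable strategies. Axioms A1, A3, A4, and A5 are preserved by intersection. This behaviour has the prices in line (5) of Table 1, so it is not of the form $S_K$. By Theorem 2, it violates A2.

**Only A3 fails.** Let $\varphi(G)$ be the set of best responses to pure profiles. Axioms A1, A2, A4, and A5 follow directly from the definitions. Take a main game with one strategy per agent. Add a side game in which the opponents always receive $0$, and the options of $a$ pay $(3,0)$, $(0,3)$, and $(2,2)$ against the two options of $b$. This side game is free, but the third option is rejected.

**Only A4 fails.** Let $t_p$ be certain of $\bot_c$, and let it give probability $p$ to $t(\{b\})$ and probability $1-p$ to $\bot_b$. Let $K:=\{t_p\mid 1/2<p\le1\}$. Then $S_K$ satisfies A1–A3. It satisfies A5 by (2), because $S_{t_p}=S^2_{t_p}$. The ticket on $b$ might be refused at every price above $1/2$, but not at $1/2$.

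**Only A5 fails.** Let $\Psi_n$ be the set of nonempty prefixes of $(ab)^nc$, and let $K:=\{t(\Psi_n)\mid n\ge1\}$. Then $S_K$ satisfies A1–A3.

For A4, note that a game has finitely many product sets of strategies. In all sufficiently close games, the set of best responses to the distributions on each of them can only shrink. By induction, $S_t$ can only shrink, simultaneously for all RBR hierarchies $t$.

The failure of A5 comes from a contagion argument in the style of Rubinstein (1989). Give each agent the strategies $0$ and $1$, where $0$ pays $0$. Strategy $1$ pays $-1$, with two exceptions: it pays $0$ to $a$ if $b$ plays $1$, and it pays $0$ to $b$ if both $a$ and $c$ play $1$.

Under $t(\Psi_n)$, the final agent $c$ rejects $1$, and the rejection passes back along the sequence to $a$. So $1\notin S_K(G)$. However, for $k\le2n$, the $k$-th truncation of $t(\Psi_n)$ agrees with that of the hierarchy given by all prefixes of $abab\cdots$. In that hierarchy $c$ is always irrational, and strategy $1$ survives. By (2), $1$ is a last coordinate of $S_K(G^{[k]})$ for every $k$. ∎
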